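# Compressing Trees with Dependent Features: The Price of Reusing Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree can often be replaced by a smaller tree with the same predictions. When features vary independently, some smallest replacement uses only splits of the original tree, and the solver of McTavish, Donnelly, Seltzer and Rudin searches only among those. We determine what this restriction costs when features are logically dependent and equivalence is required only on feasible inputs. Suppose a smallest equivalent tree has $s$ leaves. For binary features, we classify every family of constraints that includes the unit clauses: the worst-case size attainable with the original splits is $s$, $s^{\Theta(\log s)}$, $2^{\tilde\Theta(\sqrt s)}$, or not bounded by any function of $s$. For $p$ real features under order constraints, and more generally on domains closed under coordinatewise medians, it is $s^{(1+o(1))\log_2 p}$ whenever $(\log s)^{\omega(1)}\le p\le s^{o(1)}$. On these domains, $O(pq)$ candidate splits restore exact optimality for all trees built from a given list of $q$ splits. With linear constraints on three features, such a candidate set can require exponential size. All bounds are unconditional.

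## 1 Introduction

Two decision trees are decision equivalent if they classify every possible input identically. McTavish et al. [1] compress collections of trees by keeping one sparsest tree from each equivalence class. To find that tree, they give an optimal tree solver a dataset with one row per leaf and one column per split of the original tree. The result therefore reuses the original splits. They prove that nothing is lost, assuming there are no deterministic dependencies between features, and they leave such dependencies to future work.

Dependencies are common. A count of severe events is at most the count of all events, one diagnosis excludes another, and a total equals the sum of its parts. A tree then needs to be correct only on feasible inputs. It is natural to extend the solver by telling it which combinations of splits are impossible.

We show how far any such extension can go. Even with complete knowledge of the domain and unlimited time, reusing splits can cost a superpolynomial factor, already under constraints of the form $x_i\le x_j$. The useful new splits need not touch the decision boundary. They help by ruling out many other tests at once.

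Our contributions are as follows.

1. We classify the worst-case price of reusing splits for all families of constraints on binary features that include the unit clauses. There are exactly four behaviors (Theorem 4.6). One of them, $2^{\tilde\Theta(\sqrt s)}$, arises from combining implications with exclusions among three or more features.
2. We give matching bounds for median-closed domains with real features. For a wide range of dimensions, these include the leading constant of the exponent (Corollary 4.3).
3. We extend the solver of [1] to an exact solver on median-closed domains, using polynomially many new splits. The analogous statement fails for linear constraints on three features (Theorems 4.7 and 4.8).

## 2 Related Work

**Sparsest Equivalent Trees.** Finding a smallest equivalent tree is NP-hard [2] and hard to approximate [3, 4]. These results concern running time on unconstrained domains, while ours concern which small trees exist. The closest work is [1], whose appendix proves that the original splits suffice for independent features. Domain constraints have also been studied for their effect on explanations of predictions [5, 6]. We know of no earlier classification of the price of reusing splits.

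**Auxiliary Splits.** In geometry, an autopartition may cut only along its input objects, and it can be polynomially larger than an unrestricted partition in fixed dimension [7]. Quasi-polynomial gaps are known between decision trees and covers by subcubes [8, 9], and between trees with single-variable queries and trees with conjunction queries [10]. In our Theorem 4.1 and Proposition 4.4 there is an additional requirement: the answers to the auxiliary queries never affect the prediction once the other features are fixed.

**Proof Techniques.** We count leaves through a bound on the number of costly edges per path, an idea from decision tree rank [8]. Our adversaries are variants of the Prover–Delayer game [11]. The Helly property of median-closed sets is classical [12]. The case division in our classification comes from Post's lattice [13–15], in the spirit of Schaefer's dichotomy [16].

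## 3 Preliminaries

A *domain* is a nonempty set $\mathcal X\subseteq\mathbb R^p$. A *split* is a test $x_j\le t$, and its two *sides* are the subsets of $\mathcal X$ on which it holds and fails. Trees have leaves labeled 0 or 1, and $|T|$ is the number of leaves. A leaf is *empty* if no point of $\mathcal X$ reaches it. Deleting an empty leaf and its parent preserves all predictions on $\mathcal X$. A set $E$ of splits *determines* $f$ if points that agree on $E$ have the same value of $f$. Logarithms are base 2.

**Definition 3.1 (Sparsest Sizes).** Write $T'\equiv_{\mathcal X}T$ if the trees agree on all of $\mathcal X$. Define
$$\mathrm{opt}_{\mathcal X}(T)=\min\{|T'|:T'\equiv_{\mathcal X}T\},$$
$$\mathrm{own}_{\mathcal X}(T)=\min\{|T'|:T'\equiv_{\mathcal X}T,\text{ every split of }T'\text{ occurs in }T\}.$$

Neither minimum restricts depth. In particular, $\mathrm{own}_{\mathcal X}(T)$ bounds from below the output size of every method that reuses splits.

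**Median-Closed Domains.** A domain is *median-closed* if it contains the coordinatewise median of any three of its points. This property is preserved under nonempty intersection. It holds for convex constraints on two features, monotone relations $x_j=\varphi(x_i)$, and arbitrary constraints on two binary features. Thus it covers order constraints, and also the example in [1] of age in months and age in years.

**Constraint Families.** Let $\Gamma$ be a set of Boolean relations containing the unit clauses $x=0$ and $x=1$. A *$\Gamma$-domain* is a nonempty subset of $\{0,1\}^p$, for any $p$, defined by applying relations from $\Gamma$ to tuples of features. A *negative clause* says that certain features are not all 1. The *dual* of a relation exchanges 0 and 1.

**Definition 3.2 (Types).** The type of $\Gamma$ is the first row below for which all relations of $\Gamma$ can be written as conjunctions of unit clauses and the listed constraints. Where a row offers alternatives, one alternative must serve all of $\Gamma$.

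| Type | Constraints |
|---|---|
| I | equalities and disequalities; or equalities and negative clauses; or the dual of the latter |
| II | clauses on two features |
| III | implications and negative clauses; or the dual |
| IV | arbitrary constraints |

We say that $\Gamma$ *defines* a relation if the relation can be expressed from $\Gamma$ using conjunction, equality and existential quantification. We use the following consequence of Post's lattice and its known bases.

**Fact 3.3 ([13–15]).** A family of type II defines implication. A family of type III defines implication and either $\neg(a\wedge b\wedge c)$ or its dual. A family of type IV defines at least one of $c=a\wedge b$, $c=a\vee b$ and $c=a\oplus b$.

## 4 Methods

We first treat pairwise dependencies (Section 4.1), then complete the classification (Section 4.2), and finally consider adding splits (Section 4.3). All proofs appear in Appendix A.

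### 4.1 Reusing Splits under Pairwise Dependencies

**Construction.** Fix $n,k\ge1$. We use features $y_t$, $c^0_{t,i}$, $c^1_{t,i}$ and $e_{w,i}$ in $[0,1]$, where $t\in[k]$, $i\in[n]$ and $w\in\{0,\dots,k\}$. The only constraints are
$$c^1_{t,i}\le y_t\le c^0_{t,i}.$$
Call $c^1_{t,i}$ or $e_{w,i}$ *on* if it exceeds $1/2$. Call $c^0_{t,i}$ *on* if it is at most $1/2$. *Pointer $w$* is the least $i$ for which $e_{w,i}$ is on, if there is one.

Let $f=1$ exactly when some $\sigma\in\{0,1\}^k$ has the following property: pointer $|\sigma|$ equals some $i$, and $c^{\sigma_t}_{t,i}$ is on for every $t$. Here $|\sigma|$ is the Hamming weight. Let $T$ be any tree for $f$ that splits only on the $c$ and $e$ features.

The function does not depend on $y$. However, reading $y$ reveals the only $\sigma$ that could work. A tree that does not read $y$ must instead search repeatedly among $n$ features.

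**Theorem 4.1.** *This domain has $p=(3k+1)n+k$ features, and*
$$\mathrm{opt}_{\mathcal X}(T)\le 2^k\bigl(n(k+1)+1\bigr),\qquad \mathrm{own}_{\mathcal X}(T)\ge\binom{n+k+1}{k+1}.$$
*The lower bound holds for every equivalent tree that avoids the $k$ splits $y_t\le1/2$. If $n\ge2k$, the small tree is no deeper than any such tree. The same statements hold when the features are binary.*

The depth statement shows that the gap persists under the depth constraint of [1], with the bound set to the depth of the input tree. The next theorem shows that the construction is essentially the worst possible.

**Theorem 4.2.** *If $\mathcal X\subseteq\mathbb R^p$ is median-closed and $\mathrm{opt}_{\mathcal X}(T)=s$, then*
$$\mathrm{own}_{\mathcal X}(T)\le s^{\log\min(2p+1,\,s)}.$$

**Corollary 4.3.** *Let $G(s,p)$ be the largest value of $\mathrm{own}_{\mathcal X}(T)$ over median-closed $\mathcal X\subseteq\mathbb R^p$ and trees with $\mathrm{opt}_{\mathcal X}(T)\le s$. As $s\to\infty$:*

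- *$G(s,p)=s^{\Theta(\log\min(p,s))}$ for all $p\ge\log^3s$;*
- *$G(s,p)=s^{(1+o(1))\log p}$ if $(\log s)^{\omega(1)}\le p\le s^{o(1)}$.*

*Order constraints attain both lower bounds.*

### 4.2 Classifying Dependencies between Binary Features

Allowing exclusions among three features raises the price considerably.

**Proposition 4.4.** *For each $m\ge1$, there are a domain defined by implications and negative clauses on three features, and a tree $T$, with*
$$\mathrm{opt}_{\mathcal X}(T)\le m(m+5)/2+1,\qquad \mathrm{own}_{\mathcal X}(T)\ge2^{m/2}.$$

This gives $2^{\Omega(\sqrt s)}$. The square root is optimal, even for negative clauses of unlimited width.

**Theorem 4.5.** *If $\mathcal X\subseteq\{0,1\}^p$ is defined by unit clauses, implications and negative clauses, and $\mathrm{opt}_{\mathcal X}(T)=s$, then*
$$\mathrm{own}_{\mathcal X}(T)\le2^{O(\sqrt s\log^{3/2}s)}.$$

The proof repeatedly looks for a query with an answer that eliminates about $\sqrt s$ leaves of an optimal tree. If there is none, that tree must be a long path with small subtrees attached. We then show that a majority vote of a few early subtrees predicts the entire later part, which can be discarded.

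Together with Fact 3.3, these bounds give the full classification.

**Theorem 4.6.** *Let $\Gamma$ contain the unit clauses. The supremum of $\mathrm{own}_{\mathcal X}(T)$ over $\Gamma$-domains and trees with $\mathrm{opt}_{\mathcal X}(T)\le s$ is as follows.*

| Type | Worst-case size using the original splits |
|---|---|
| I | $s$; indeed $\mathrm{own}_{\mathcal X}(T)=\mathrm{opt}_{\mathcal X}(T)$ always |
| II | $s^{\Theta(\log s)}$ |
| III | between $2^{\Omega(\sqrt s)}$ and $2^{O(\sqrt s\log^{3/2}s)}$ |
| IV | infinite for every $s\ge2$ |

### 4.3 Recovering Sparsest Forms with New Splits

On median-closed domains, the loss can be removed. Let $Q$ be a set of $q$ splits. The *profile* of a split $x_j\le t$ records which sides of splits in $Q$ meet each of its two sides. We show that splits with the same profile are interchangeable. Algorithm 1 combines this fact with the leaf dataset and conservative partitioning of [1].

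> **Algorithm 1** DependentSparsestForm$(T,\mathcal X,d)$
>
> **Input:** A tree $T$ with splits in $Q$, a median-closed domain $\mathcal X$, and a depth bound $d$.
>
> 1. Form $Q^+$ by choosing, for each feature, one threshold of each profile.
> 2. Create a labeled row for each nonempty leaf of $T$ and a column for each split in $Q^+$.
> 3. Enter the split's value if it is constant on the points of $\mathcal X$ reaching that leaf. Otherwise enter NA.
> 4. Return a smallest tree of depth at most $d$ that makes no error when NA rows are sent down both branches.

**Theorem 4.7.** *For median-closed $\mathcal X\subseteq\mathbb R^p$, the set $Q^+$ depends only on $\mathcal X$ and $Q$ and has at most $p(4q+1)$ splits. Algorithm 1 returns a smallest tree of depth at most $d$ equivalent to $T$ on $\mathcal X$, whenever one exists. If $\mathcal X$ is also a rational polyhedron, Steps 1–3 can be done in polynomial time, using at most $p(8q+1)$ splits.*

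Step 4 is the same kind of optimization as in [1], and we claim no polynomial bound for it. The small candidate set does not survive constraints on three features.

**Theorem 4.8.** *For each $m\ge1$, there are a polytope $\mathcal X\subseteq\mathbb R^{6m}$, defined by $O(m^2)$ linear constraints on at most three features each, and a set $Q$ of $4m$ splits with the following property. For every set $Q'$ of fewer than $2^m$ splits, some tree $T$ with splits in $Q$ has $\mathrm{opt}_{\mathcal X}(T)\le4m+1$, while every equivalent tree with splits in $Q\cup Q'$ has at least $2^m$ leaves.*

## 5 Examples

The table evaluates the formulas of Theorem 4.1 at $n=32$. The entries are proved bounds, not measurements.

| New splits $k$ | Features | Leaves sufficient with new splits | Leaves necessary without them |
|---|---|---|---|
| 2 | 226 | 388 | 6,545 |
| 4 | 420 | 2,576 | 435,897 |
| 8 | 808 | 73,984 | 350,343,565 |

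For an asymptotic example, take $n=2^k$ and let $T$ be a smallest tree that avoids the $y$ features, with $N$ leaves. Reusing its splits cannot remove a single leaf, yet an equivalent tree has at most $2^{(2+o(1))\sqrt{\log N}}$ leaves. By Theorem 4.2, no such tree on a median-closed domain can be compressed below $2^{\sqrt{\log N}}$ leaves.

## 6 Conclusion

For binary features, reusing a tree's splits is always lossless exactly for constraint families of type I. Every other family contains examples with a superpolynomial loss. On median-closed domains, a polynomial set of new splits removes that loss.

Some quantitative questions remain. Our bounds do not settle the exponent for a fixed number of real features, or its leading constant when $p$ is polynomial in $s$. The type III bounds differ by a factor of $\log^{3/2}s$ in the exponent. Our examples are worst-case constructions, and we have not measured how much new splits help on trained trees.

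## A Theorem Proofs

Throughout, $f$ denotes the function computed by $T$ on $\mathcal X$.

### A.1 Proof of Theorem 4.1

**Small tree.** Put $\lambda_t=\mathbf 1\{y_t>1/2\}$. If $c^b_{t,i}$ is on, the constraints force $\lambda_t=b$. Hence only $\sigma=\lambda$ can make $f=1$. Read $\lambda$, scan for pointer $|\lambda|$, and test the $k$ indicated features until one is off. This tree has $2^k(n(k+1)+1)$ leaves and depth $n+2k$.

**Test points.** Fix an equivalent tree that avoids the splits $y_t\le1/2$. Choose $0<\eta<1/2$ smaller than the distance from $1/2$ to every other threshold in that tree. Consider the points of $\mathcal X$ with coordinates in $\{1/2,1/2+\eta\}$. On these points, each split is constant or reads whether one $c$ or $e$ feature is on.

Any choice of $\lambda$ and of on/off values gives such a point, provided $c^b_{t,i}$ is off whenever $b\ne\lambda_t$. For binary features, use coordinates in $\{0,1\}$ instead.

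**Adversary.** Walk down the tree, maintaining a partial assignment. At a constant split or an assigned feature, follow the forced edge. At an unassigned feature, explore both answers.

- If the answer is off, declare its index $i$ *dead*.
- If $c^b_{t,i}$ is on, declare level $t$ *spent* and fix $\lambda_t=b$. Assign on to all unassigned $c^b_{t,\cdot}$, and off to all $c^{1-b}_{t,\cdot}$.
- If $e_{w,i}$ is on, declare pointer $w$ *spent*. Assign off to all unassigned $e_{w,\cdot}$.

Suppose the walk has made fewer than $n$ off choices and at most $k$ on choices. We claim it is not at a leaf.

Choose an index $i$ that is not dead. If $\alpha$ levels are spent, the remaining coordinates of $\lambda$ allow $k-\alpha+1$ Hamming weights. At most $k-\alpha$ pointers are spent. We can therefore complete $\lambda$ so that pointer $w=|\lambda|$ is unspent.

At each spent level, $c^{\lambda_t}_{t,i}$ is already on, since $i$ is not dead. At each other level it is unassigned, and we turn it on. The feature $e_{w,i}$ is also unassigned. Turn all other unassigned features off. The two values of $e_{w,i}$ now give two test points that reach the current node and have different values of $f$. This proves the claim.

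Let $L(a,b)$ be the least number of leaves below a node reached with $n-a$ off choices and $k+1-b$ on choices. For $a,b\ge1$, the claim gives
$$L(a,b)\ge L(a-1,b)+L(a,b-1).$$
The boundary values are at least 1, so $L(n,k+1)\ge\binom{n+k+1}{k+1}$.

**Depth.** Consider a test point with all $c$ and $e$ features off. Suppose its path reads at most one feature of some index $i$. Choose $\lambda$ so that this feature is not among $e_{|\lambda|,i}$ and the $c^{\lambda_t}_{t,i}$. Turning those features on changes $f$ without changing the path, a contradiction. The depth is therefore at least $2n$, which is at least $n+2k$ when $n\ge2k$. ∎

### A.2 Proofs of Theorem 4.2 and Corollary 4.3

In this section $\mathcal X$ is median-closed. A *cell* is an intersection of finitely many sides of splits. The value of a split at a median is the majority of its three values. Hence a cell containing two of three points contains their median.

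**Lemma A.1 (Helly Property).** *Finitely many nonempty cells that meet pairwise have a common point.*

*Proof.* Induct on the number of cells, which we may assume is at least three. For $i=1,2,3$, take a point in all cells except possibly the $i$th. Their median lies in every cell. ∎

Fix a finite set $E$ of splits that determines $f$. For a side $H$ of any split, let $\overline H$ be the intersection of $\mathcal X$ with all sides of $E$-splits that contain $H$.

**Lemma A.2.** *Let $T^*\equiv_{\mathcal X}T$, and let $H_1,\dots,H_r$ be the sides on the path to a nonempty leaf $\ell$ of $T^*$. If $x\in\overline H_1\cap\dots\cap\overline H_r$, then $f(x)$ is the label of $\ell$.*

*Proof.* Consider the $H_i$ together with all sides of $E$-splits that contain $x$. The former meet one another at $\ell$, and the latter meet at $x$. If a side $L\ni x$ missed $H_i$, its complement would contain $H_i$, contradicting $x\in\overline H_i$. By Lemma A.1, some point reaches $\ell$ and agrees with $x$ on $E$. ∎

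**Lemma A.3.** *If $E$ is an inclusion-minimal determining set and $T^*\equiv_{\mathcal X}T$, then $|E|\le|T^*|-1$.*

*Proof.* Fix $a\in E$. By minimality, there are $x,x'$ that agree on $E\setminus\{a\}$ and have $f(x)\ne f(x')$. Choose them to differ on as few splits of $T^*$ as possible. They differ on $a$ and on some split $b$ of $T^*$. Orient both splits to have value 0 at $x$ and 1 at $x'$.

Suppose $a(z)\ne b(z)$ for some $z\in\mathcal X$, and let $u$ be the median of $x,x',z$. Then $u$ agrees with $x$ and $x'$ on every split where they agree. It also agrees with $z$ on $a$ and $b$. If $a(u)=1$, the pair $(x,u)$ contradicts our choice. If $a(u)=0$, the pair $(u,x')$ does.

Thus $a$ induces the same partition of $\mathcal X$ as a split of $T^*$. Distinct members of $E$ induce distinct partitions, which proves the bound. ∎

*Proof of Theorem 4.2.* Assume $s\ge2$. Let $T^*$ be optimal, so it has no empty leaves. Let $E$ be a minimal determining subset of the splits of $T$. For a nonempty side $H$, membership in $\overline H$ is a conjunction of at most $\kappa=\min(2p,s-1)$ tests from $E$. Indeed, at most two bounds per feature are needed, and Lemma A.3 applies.

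Simulate $T^*$ as follows. At a node, let $H_1$ be the side with the larger subtree and $H_0$ the other side. Test membership in $\overline H_1$, one condition at a time. If all conditions hold, continue in the larger subtree. If one fails, then $x\in H_0\subseteq\overline H_0$, and we continue in the smaller subtree. Lemma A.2 shows that the output is correct.

Each node creates one copy of the larger simulated subtree and at most $\kappa$ copies of the smaller. Put $c=\log(\kappa+1)\ge1$. The function $(1-\theta)^c+\kappa\theta^c$ is convex and equals 1 at $\theta=0$ and $\theta=1/2$. It is therefore at most 1 between them. By induction, a subtree with $u$ leaves is simulated with at most $u^c$ leaves. ∎

*Proof of Corollary 4.3.* The upper bounds follow from Theorem 4.2. For the lower bounds, set
$$p'=\min(p,\sqrt s),\qquad k=\lfloor\log(s/p')\rfloor,\qquad n=\lfloor p'/(4k+1)\rfloor.$$
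For large $s$ and $p\ge\log^3s$, we have $n,k\ge1$. The construction of Theorem 4.1 uses at most $p'$ features, which we pad to $p$, and its small tree has at most $2^kp'\le s$ leaves. Hence
$$G(s,p)\ge\Bigl(\frac n{k+1}\Bigr)^{k+1}\ge\Bigl(\frac{p'}{8(\log s+1)^2}\Bigr)^{\log(s/p')}.$$
Taking logarithms gives both claims. ∎

### A.3 Proof of Proposition 4.4

Use features $y_t,b_t,b'_t$ for $t\in[m]$, and $a_{u,t}$ for $1\le u<t\le m$. Impose
$$a_{u,t}\le y_u,\qquad \neg(y_t\wedge b_t\wedge b'_t).$$
Let term $t$ be $b_t\wedge b'_t\wedge\bigwedge_{u<t}a_{u,t}$, and let $f$ be the disjunction of the terms. Let $T$ compute $f$ without querying $y$.

**Small tree.** Find the first $t$ with $y_t=0$ and evaluate term $t$. If there is none, output 0. The negative clauses make all earlier terms false, and the implications make all later terms false. The tree has $1+\sum_{t=1}^m(t+2)=m(m+5)/2+1$ leaves.

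**Adversary.** Fix an equivalent tree that does not query $y$. Each feature it queries belongs to exactly one term. Initially all terms are *live*.

Repeat earlier answers on repeated queries, and answer 0 to new queries from terms that are not live. For a query from a live term $t$, explore both answers and declare $t$ no longer live. If the answer sets $a_{u,t}=1$, also declare $u$ no longer live. Thus at most one feature of each term is answered 1.

Suppose term $t$ is still live. Set all its features to 1 and all other unanswered term features to 0. Put $y_u=\bigvee_v a_{u,v}$. This point is feasible: $y_t=0$ because $t$ is live, and $b_u\wedge b'_u=0$ for $u\ne t$. It has $f=1$. Changing $b_t$ to 0 gives a feasible point with $f=0$ and the same answers, so the current node is not a leaf.

Each two-way choice removes at most two live terms. Every explored path therefore has at least $m/2$ such choices, giving at least $2^{m/2}$ leaves. ∎

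### A.4 Proof of Theorem 4.5

Identify a point with its set of true features, and fix a description of $\mathcal X$. Say that $u$ *leads to* $v$ if a possibly empty chain of implications runs from $u$ to $v$. Let $\mathrm{cl}(S)$ consist of the features to which a member of $S$, or a positive unit clause, leads. Then $\mathrm{cl}(S\cup S')=\mathrm{cl}(S)\cup\mathrm{cl}(S')$. Negative clauses survive passing to subsets, so
$$S\subseteq x\in\mathcal X\quad\Longrightarrow\quad \mathrm{cl}(S)\subseteq x\ \text{ and }\ \mathrm{cl}(S)\in\mathcal X.\tag{1}$$

Let $E$ be a minimal determining subset of the features queried by $T$. Put $\mu(x)=\mathrm{cl}(x\cap E)$. This point lies in $\mathcal X$ and agrees with $x$ on $E$. Call a feature *free* if it is not constant on $\mathcal X$. Let $T^*$ be an optimal tree.

**Step 1: $|E|\le s-1$.** For $a\in E$, choose $x,x'$ with different values of $f$ such that $a\notin x$ and $x'\cap E=(x\cap E)\cup\{a\}$. Let $K$ contain the features that both lead to $a$ and are led to by $a$. They are equal on $\mathcal X$, so $K\cap E=\{a\}$ by minimality.

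We have $\mu(x')=\mu(x)\cup\mathrm{cl}(\{a\})$, and no member of $\mu(x)$ leads to $a$. Thus every member of $\mu(x')$ that leads into $K$ lies in $K$. It follows that $\mu(x')\setminus K$ equals its closure, and so lies in $\mathcal X$ by (1). It agrees with $x$ on $E$. Therefore $T^*$ distinguishes it from $\mu(x')$ and must query a member of $K$. Different members of $E$ give disjoint sets $K$.

**Step 2: Marked trees.** A *marked tree* queries only $E$ and has one marked edge leaving each internal node. Its *cost* is the largest number of marked edges on a path. After repeated queries are removed, a leaf is determined by the positions of its marked edges. A tree of cost $c$ therefore has at most $(|E|+1)^c\le s^c$ leaves.

For any tree $S$, we can compute $S(\mu(x))$ at cost less than $|S|$. Each bit of $\mu(x)$ is a constant or a disjunction of features in $E$. Scan those features until one is 1, marking the answer 1. This costs at most one per query of $S$.

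It now suffices to prove the following by induction on $s$, for every domain of the stated form: if $E$ determines $f$ and a tree $T^*$ with at most $s$ leaves computes $f$, then a marked tree of cost $O(\sqrt{s\log s})$ computes $f$. Here $E$ need no longer be minimal. For bounded $s$, evaluate $T^*(\mu(x))$. For large $s$, put
$$R=\sqrt{s/\log s},\qquad r=\lfloor\log s\rfloor+1.$$
We reduce to trees with at most $3s/4$ leaves at cost at most $s/R+rR$. Summing these costs over the induction gives the claim.

**Step 3: Queries that eliminate many leaves.** Repeat the following. Every restriction adds a unit clause, so the domain keeps its form.

1. While there is a free feature $g$ to which no free member of $E$ leads, restrict the domain to $x_g=0$. Every $\mu(x)$ survives, so the feasible assignments to $E$ are unchanged. Then delete empty leaves of $T^*$.
2. If $|T^*|\le3s/4$, stop and apply induction.
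3. Look for a free $a\in E$ and a value $\beta$ such that at least $R$ leaves contain no point with $x_a=\beta$. If they exist, query $a$, mark the answer $\beta$, and repeat in both restricted domains. Otherwise go to Step 4.

Each query fixes a free feature, so this process terminates. Each marked answer removes at least $R$ leaves, so its cost is at most $s/R$.

**Step 4: Structure of the remaining tree.** Two properties now hold.

- (a) For each free $a\in E$, fewer than $R$ leaves force $x_a=1$.
- (b) For each free feature $g$, fewer than $R$ leaves force $x_g=0$.

For (b), take a free $a\in E$ that leads to $g$. A leaf forcing $x_g=0$ also forces $x_a=0$.

Every queried feature is free, because no leaf is empty. Let $y_1,y_2,\dots$ be the queries on the all-ones path of $T^*$, and let $S_t$ be the 0-subtree at $y_t$. By (b), $|S_t|<R$. Let $t^*$ be least such that
$$W=|S_1|+\dots+|S_{t^*}|\ge s/2.$$
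It exists because $|T^*|>3s/4$, and $W<s/2+R$.

For a leaf $\ell$, let $P_\ell$ be the features answered 1 on its path. Let $G_\ell\subseteq P_\ell$ contain those queried at nodes whose 1-subtree has fewer than $R$ leaves. These subtree sizes strictly decrease along the path, so $|G_\ell|<R$. By (a), no member of $P_\ell\setminus G_\ell$ leads to a free member of $E$.

Say that $\ell$ *blocks* $t$ if a member of $G_\ell$ leads to $y_t$. If $g$ leads to $y_t$, every leaf of $S_t$ forces $x_g=0$. Hence (b) gives
$$\sum_{t\text{ blocked by }\ell}|S_t|\le R^2.\tag{2}$$

**Claim.** *Suppose $x\in\mathcal X$ has $y_1=\dots=y_{t^*}=1$ and reaches $\ell$. If $t\le t^*$ is not blocked by $\ell$, then $S_t(\mu(x))=f(x)$.*

Let $\ell_t$ be the leaf reached by running $S_t$ on $\mu(x)$. Let $P$ and $N$ be the features answered 1 and 0 during this run. Put $Y=\{y_1,\dots,y_{t-1}\}\subseteq P_\ell$, and define
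$$x^1=\mathrm{cl}(P_\ell\cup P),\qquad z=x^1\cap E,\qquad x^2=\mathrm{cl}(z)\cup\mathrm{cl}(Y\cup P).$$
Since $P\subseteq\mu(x)\subseteq x$, (1) shows that $x^2\subseteq x^1\subseteq x$ and that both points are feasible. They agree on $E$, so $f(x^1)=f(x^2)$. Also, $P_\ell\subseteq x^1\subseteq x$, so $x^1$ reaches $\ell$.

It remains to show that $x^2$ reaches $\ell_t$ in $T^*$. It contains $Y\cup P$, so we must show that it avoids $N\cup\{y_t\}$. The set $\mathrm{cl}(Y\cup P)$ avoids these features because $\ell_t$ is nonempty. The set $\mathrm{cl}(z)$ avoids $N$ because it lies in $\mu(x)$.

Finally, suppose $y_t\in\mathrm{cl}(z)$. Since $y_t$ is free, some free $a\in z$ leads to it. We cannot have $a\in\mathrm{cl}(P)$, as $y_t\notin\mathrm{cl}(P)$. So a member of $P_\ell$ leads to $a$. That member lies in $G_\ell$, and thus $\ell$ blocks $t$. This contradiction proves the claim.

**Step 5: Majority vote.** Draw $t_1,\dots,t_r$ independently from $[t^*]$, choosing $t$ with probability $|S_t|/W$. By (2), a fixed leaf blocks each draw with probability at most $2/\log s\le1/16$. It blocks at least half of the draws with probability at most
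$$2^r\,16^{-r/2}=2^{-r}<1/s.$$
We can therefore fix draws of which every leaf blocks fewer than half.

Compute the $r$ values $S_{t_i}(\mu(x))$, at cost at most $rR$. On each resulting branch their majority is a constant, with ties broken arbitrarily. By the claim, this constant equals $f(x)$ whenever $y_1=\dots=y_{t^*}=1$. Replace the 1-subtree at $y_{t^*}$ by that constant. The new tree computes $f$ on the restricted domain and has $W+1\le3s/4$ leaves, so induction applies. ∎

### A.5 Proof of Theorem 4.6

Complementing all features preserves both sparsest sizes, so dual cases need no separate argument.

**Type I.** Let $E$ be the features queried by $T$. We construct a map $\pi:\mathcal X\to\mathcal X$ that preserves $E$, with each coordinate a constant, a feature of $E$, or the negation of one. Substituting $\pi$ into an optimal tree then gives an equivalent tree on $E$ that is no larger.

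For equalities and disequalities, keep the values on each connected component that meets $E$. On the other components, use the values of one fixed feasible point. For equalities and negative clauses, keep each equality class that meets $E$ or contains a positive unit clause, and set the other classes to 0. Both maps preserve all constraints.

**Upper bounds for types II and III.** Type II domains are median-closed, so Theorem 4.2 applies. Theorem 4.5 covers type III.

**Lower bounds.** Suppose an example uses relations that $\Gamma$ defines. Replace each constraint by its definition, and make the quantified variables new features. Equalities can be removed by identifying variables. This merges no original features, since none of the relations in Fact 3.3 forces two arguments to be equal. The projection onto the original features is unchanged. Thus $\mathrm{own}$ is unchanged and $\mathrm{opt}$ does not increase.

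By Fact 3.3, the binary version of Theorem 4.1 transfers to type II. The parameters in Corollary 4.3 give $s^{\Omega(\log s)}$. Proposition 4.4 transfers to type III and gives $2^{\Omega(\sqrt s)}$.

For type IV, chain constraints to obtain a feature $y=a_1\circ\dots\circ a_n$, where $\circ$ is one of $\wedge,\vee,\oplus$ and the $a_i$ are unconstrained. Let $T$ compute this value from the $a_i$. Querying $y$ gives a tree with two leaves. Any tree on the $a_i$ must query all of them and so has at least $n+1$ leaves. ∎

### A.6 Proof of Theorem 4.7

Fix a feature $j$. As $t$ increases, the set of $Q$-sides meeting $\{x_j\le t\}$ grows, and the set meeting $\{x_j>t\}$ shrinks. Each changes at most $2q$ times. There are therefore at most $4q+1$ profiles per feature.

Use $E=Q$ in Lemma A.2. The profile of a split determines $\overline H$ for each of its sides $H$. Take any equivalent tree without empty leaves, and replace each split by its representative in $Q^+$. A point reaching a leaf in the new tree lies in $\overline H$ for every side $H$ on the old path. By Lemma A.2, its label is correct. Thus $Q^+$ supports a sparsest form under every feasible depth bound.

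Now consider a row whose leaf region is $C\subseteq\mathcal X$. It reaches a leaf $\ell'$ of a candidate tree exactly when $C$ meets every side on the path to $\ell'$. This happens whenever some point of $C$ reaches $\ell'$, so zero error implies equivalence. If $\ell'$ is nonempty, Lemma A.1 gives the converse: a row reaching $\ell'$ has a point that reaches $\ell'$. Hence every equivalent tree without empty leaves has zero error. A sparsest form has no empty leaves, so Step 4 returns one.

For a polyhedron, profiles can change only at the infimum or supremum of $x_j$ over a nonempty $Q$-side. Linear programming finds these at most $4q$ values. Together with one point from each interval they leave, they cover all profiles using at most $8q+1$ thresholds. Each dataset entry requires two linear feasibility tests. ∎

### A.7 Proof of Theorem 4.8

For $i,t\in[m]$, use features $z_i,a_t,b_t\in[0,1]$ and features $g_i,v_t,u_t$. With $g_0=0$, impose
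$$g_i=2g_{i-1}+3z_i,\qquad v_t=g_m+a_t,\qquad u_t=v_t+b_t,$$
$$u_t+u_{t'}\le2g_m+3\quad(t\ne t').$$
The last constraint says that $a_t+b_t+a_{t'}+b_{t'}\le3$. Put $\varepsilon=2^{-m}/30$. Let $Q$ consist of the splits $z_i\le\varepsilon$, $z_i\le1-\varepsilon$, $a_t\le0.9$ and $b_t\le0.9$.

For $\xi\in\{0,1\}^m$, write $h_\xi=3\sum_i2^{m-i}\xi_i$. The $2^m$ intervals $[h_\xi,h_\xi+2]$ are disjoint. Choose $\xi$ whose interval contains no threshold of $Q'$.

Call $z$ *pinned* if $z_i\le\varepsilon$ whenever $\xi_i=0$ and $z_i>1-\varepsilon$ whenever $\xi_i=1$. Call $t$ *active* if $a_t,b_t>0.9$. Let $T$ use splits from $Q$ to test whether $z$ is pinned and some $t$ is active.

**Small tree.** If $z$ is pinned, then $|g_m-h_\xi|<0.1$. If in addition $t$ is active, then $u_t>h_\xi+1.7$, while $u_{t'}<h_\xi+1.3$ for every $t'\ne t$. So first test whether $z$ is pinned. Then find the first $t$ with $u_t>h_\xi+1.5$ and test whether it is active. Output 0 if any stage fails. This tree is equivalent to $T$ and has $4m+1$ leaves.

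**Lower bound.** Restrict to points with $z=\xi$, binary $a$ and $b$, and at most one active index. All are feasible. On these points, a split in $Q\cup Q'$ is constant or reads one of the bits $a_t,b_t$.

Consider the $2^m$ points with $a_t+b_t=1$ for every $t$. Each has label 0. Changing the zero in any one pair to 1 gives a feasible point with label 1. The path of each point must therefore read the zero in every pair. Distinct points thus reach distinct leaves, so there are at least $2^m$ leaves. ∎
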